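# Superlinear Convergence of Kullback Proximal Iterations for ML Estimation: A Short Proof by Comparison of Values

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of the theorem of Chrétien and Hero that the proximal point algorithm with Kullback regularization converges superlinearly. The proof tests the inequality defining an iteration at the current iterate and at an accumulation point. It uses no optimality equation, and a single estimate yields both convergence and speed. It also shows that the limit is a global maximizer when the initial level set is disconnected, a case which the original argument does not cover.

## 1 Introduction

Let $y$ be an observation with density $g(y;\theta)$, $\theta\in R^p$, and write $\ell(\theta)=\log g(y;\theta)$. Maximum likelihood (ML) estimation asks for a maximizer of $\ell$. Let $\kappa(x;\theta)$ be the densities, with respect to a measure $\mu$, of a family of mutually absolutely continuous probability laws. Their Kullback distance is

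$$I(\theta',\theta)=\int \kappa(x;\theta')\log\frac{\kappa(x;\theta')}{\kappa(x;\theta)}\,d\mu(x).$$

It is nonnegative and vanishes when $\theta'=\theta$. Chrétien and Hero [2] introduced the recurrence

$$\theta^{k+1}\in\operatorname{argmax}_{\theta\in R^p}\{\ell(\theta)-\lambda_k I(\theta^k,\theta)\}. \tag{1}$$

When $\lambda_k=1$ and $\kappa$ is the conditional density of the complete data, this is the EM algorithm [5]. Their main result [2, Theorem 1] is that (1) converges superlinearly if $\lambda_k$ vanishes with the length of the step.

The proof in [2] first obtains convergence from four lemmas. It then derives the speed from the optimality equation of (1), by means of an expansion of the gradient, a Lipschitz estimate and eigenvalue bounds. The journal version [3] follows the same route. Its model, Rockafellar's analysis of the quadratic penalty [9], also starts from the optimality condition and treats convergence and speed separately.

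Our aim is to prove the theorem by comparing values only. The devices involved have precedents. The ascent argument is that of [2, Lemmas 2 and 3]. Global optimality of accumulation points for vanishing weights was observed in [4, Theorem 3.2.4], without a rate. Testing a subproblem at the optimum and applying quadratic growth is a standard way to obtain rates for strongly convex problems; see Nesterov [8] and Mairal [7, Propositions 2.2 and 2.4]. Domínguez Corella and Lê [6] use it for nonconvex problems restricted to a ball around a solution. Our final induction is a capture argument in the sense of [1]. The contribution here is to show that these devices prove the whole theorem in a few lines, once $I$ is expanded in its *first* variable at a single point. No result of these works is invoked in the proofs.

## 2 Kullback proximal iterations

In this section, we fix the hypotheses, which are those of [2, Theorem 1]. Call a function *elliptic* over a set if it is twice continuously differentiable near that set and its hessian is positive definite at each point of the set. Given the starting point $\theta^1$, let

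$$\mathcal L=\{\theta\in R^p \mid \ell(\theta)\ge \ell(\theta^1)\}.$$

**Assumptions 1.**

*(i) $\ell$ is finite and continuous on $R^p$, and $\ell(\theta)\to-\infty$ as $|\theta|\to\infty$.*

*(ii) $I$ is twice differentiable on $R^p\times R^p$, and $I(\theta',\cdot)$ is elliptic over $R^p$ for each $\theta'$.*

*(iii) $\lambda_k=\lambda(|\theta^{k+1}-\theta^k|)$, where $\lambda$ is continuous, nonnegative, and vanishes exactly at $0$.*

*(iv) $-\ell$ is elliptic over $\mathcal L$.*

By (i), $\mathcal L$ is compact. By (ii), $I(\theta',\cdot)$ is strictly convex, so $\theta'$ is its only minimizer:

$$I(\theta',\theta)=0\iff\theta=\theta'. \tag{2}$$

As in [2], we consider a given sequence satisfying (1) and (iii). Recurrence (1) says exactly that

$$\ell(\theta)-\ell(\theta^{k+1})+\lambda_k I(\theta^k,\theta^{k+1})\le \lambda_k I(\theta^k,\theta)\qquad\text{for all }\theta\in R^p. \tag{3}$$

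The sequence *converges superlinearly* to $\theta^*$ if $|\theta^{k+1}-\theta^*|\le\varepsilon_k|\theta^k-\theta^*|$ for all large $k$, with $\varepsilon_k\to0$. This inequality by itself forces $\theta^k\to\theta^*$.

## 3 Convergence

In this section, we prove the main theorem directly from (3).

**Theorem 1.** *Let $(\theta^k)$ satisfy (1) under Assumptions 1. Then $(\theta^k)$ converges superlinearly to a global maximizer of $\ell$.*

*Proof.* Taking $\theta=\theta^k$ in (3) gives

$$\ell(\theta^{k+1})-\ell(\theta^k)\ge\lambda_k I(\theta^k,\theta^{k+1})\ge0.$$

So the iterates stay in the compact set $\mathcal L$, the values $\ell(\theta^k)$ converge, and $\lambda_kI(\theta^k,\theta^{k+1})\to0$. Every accumulation point $(a,b)$ of the pairs $(\theta^k,\theta^{k+1})$ therefore satisfies $\lambda(|b-a|)I(a,b)=0$, which means $a=b$ by (iii) and (2). Hence $|\theta^{k+1}-\theta^k|\to0$ and $\lambda_k\to0$.

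Let $\theta^*\in\mathcal L$ be an accumulation point of the iterates, so that $\ell(\theta^k)\to\ell(\theta^*)$. For each $\theta$, the function $I(\cdot,\theta)$ is bounded on $\mathcal L$, and letting $k\to\infty$ in (3) gives $\ell(\theta)\le\ell(\theta^*)$. Thus $\theta^*$ is a global maximizer.

The functions $\ell(\theta^*)-\ell(\cdot)$ and $I(\cdot,\theta^*)$ both attain their minimum value $0$ at $\theta^*$, and the first has a positive definite hessian there. By Taylor's formula, there are $c,C,r>0$ such that

$$\ell(\theta^*)-\ell(\theta)\ge c|\theta-\theta^*|^2\quad\text{and}\quad I(\theta,\theta^*)\le C|\theta-\theta^*|^2\qquad\text{if }|\theta-\theta^*|\le2r. \tag{4}$$

Put $e_k=|\theta^k-\theta^*|$ and take $\theta=\theta^*$ in (3). Whenever $e_k,e_{k+1}\le 2r$, we get

$$c\,e_{k+1}^2\le\ell(\theta^*)-\ell(\theta^{k+1})\le\lambda_kI(\theta^k,\theta^*)\le C\lambda_k\,e_k^2. \tag{5}$$

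Choose $K$ with $e_K\le r$, so large that $|\theta^{k+1}-\theta^k|\le r$ and $C\lambda_k\le c$ for all $k\ge K$. If $k\ge K$ and $e_k\le r$, then $e_{k+1}\le2r$, so (5) applies and gives $e_{k+1}\le r$. By induction, (5) holds for all $k\ge K$. Thus $e_{k+1}\le\sqrt{C\lambda_k/c}\;e_k$ for these $k$, and $\lambda_k\to0$. □

Estimate (5) takes the place of the computation (21)–(37) of [2]. The strong convexity lemma and the stationarity lemma of that paper are not needed. The proof also uses less than was assumed. Apart from (i) and (iii), it requires only that $I$ be continuous, nonnegative and satisfy (2), and that bounds of the form (4) hold at each global maximizer. It therefore applies unchanged to nonsmooth penalized likelihoods and nonconvex regularizations with these properties.

## 4 Uniqueness, speed and choice of weights

In this section, we recover the remaining assertions that accompany the theorem in [2] and [3].

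### 4.1 Uniqueness of the maximizer

The statement in [2] calls the limit the *unique* maximizer, on the ground that $-\ell$ is strictly convex over $\mathcal L$. This presupposes that $\mathcal L$ is convex, as it is in [3], where $\ell$ is concave on $R^p$. In that case uniqueness is immediate, since $\ell$ would be strictly concave on the segment joining two maximizers. In fact, connectedness is enough, by the local-to-global argument familiar from Tietze's convexity theorem [10].

**Proposition 1.** *Under Assumptions 1, if $\mathcal L$ is connected, then the limit $\theta^*$ is the only maximizer of $\ell$.*

*Proof.* Let $U\supset\mathcal L$ be an open set on which $\nabla^2\ell$ is negative definite. Then $\ell$ is strictly concave on every segment in $U$. Such a segment lies in $\mathcal L$ as soon as its endpoints do, so

$$\{\theta\in\mathcal L\mid[\theta^*,\theta]\subset U\}=\{\theta\in\mathcal L\mid[\theta^*,\theta]\subset\mathcal L\}.$$

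The left side is open in $\mathcal L$, the right side is closed, and both contain $\theta^*$. Hence both equal $\mathcal L$. A second maximizer $\theta$ would then contradict strict concavity on $[\theta^*,\theta]$. □

Section 5 shows that uniqueness can fail when $\mathcal L$ is disconnected, so it cannot be deduced from Assumptions 1 alone. Whenever the maximizer is unique, whether or not $\mathcal L$ is connected, Theorem 1 gives exactly the conclusion of [2].

### 4.2 The convergence factor

The proof in [2] bounds $e_{k+1}/e_k$ by a multiple of $\lambda_k$ rather than $\sqrt{\lambda_k}$. This bound is not part of the theorem, but it follows if we keep the term of (3) that was dropped in (5). Convexity of the penalty is used here as in [6, Corollary 1.5].

**Proposition 2.** *Under Assumptions 1, $e_{k+1}=O(\lambda_ke_k)$.*

*Proof.* Let $\nabla I$ denote the gradient in the second variable. The map $\nabla I(\cdot,\theta^*)$ is differentiable and vanishes at $\theta^*$, so $|\nabla I(\theta^k,\theta^*)|\le Me_k$ for some $M$ and all large $k$. By (4), (3) and convexity of $I(\theta^k,\cdot)$, for large $k$,

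$$c\,e_{k+1}^2\le\lambda_k\big(I(\theta^k,\theta^*)-I(\theta^k,\theta^{k+1})\big)\le\lambda_k\langle\nabla I(\theta^k,\theta^*),\theta^*-\theta^{k+1}\rangle\le M\lambda_k\,e_ke_{k+1}.$$

Hence $e_{k+1}\le (M/c)\lambda_ke_k$. □

### 4.3 Prescribed weights

In [3, Theorem 2], $\ell$ is strictly concave and the weights are any positive sequence tending to zero. The same proof covers this variant.

**Proposition 3.** *Suppose that $\ell$ has a unique maximizer. Then Theorem 1 remains true if (iii) is replaced by the conditions $\lambda_k\ge0$ and $\lambda_k\to0$.*

*Proof.* Condition (iii) served only to show that $\lambda_k\to0$ and $|\theta^{k+1}-\theta^k|\to0$. The first limit is now assumed, and it suffices for the second paragraph of the proof. Every accumulation point of the bounded sequence $(\theta^k)$ is thus the unique maximizer. So the sequence converges, which gives the second limit. □

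## 5 An example with Gaussian data

In this section, we construct a relaxed EM sequence that satisfies Assumptions 1 for a likelihood with two maximizers.

Let the complete data be $(Y,Z)$, with $Y\sim N(\theta^2,1)$ and $Z\sim N(\theta,1)$ independent, and let $Y=1$ be observed. Here $\theta^2$ is the square of the real parameter $\theta$. Up to an additive constant in $\ell$,

$$\ell(\theta)=-\tfrac12(\theta^2-1)^2,\qquad I(\theta',\theta)=\tfrac12(\theta-\theta')^2.$$

Take $\lambda(t)=|t|$ and start at $6/5$. Then $\mathcal L=\{\theta\mid 14/25\le\theta^2\le36/25\}$, and $\ell''(\theta)=2-6\theta^2<0$ on $\mathcal L$. So (i), (ii) and (iv) hold.

It remains to produce iterates satisfying (1) and (iii). Given an iterate $a>1$, the intermediate value theorem provides $b\in(1,a)$ with $2b(b^2-1)=(a-b)^2$. The function

$$F(\theta)=\ell(\theta)-(a-b)I(a,\theta)$$

is strictly concave on $[1,\infty)$ and satisfies $F'(b)=0$. Moreover, $F(\theta)<F(1)$ for $\theta<1$. Thus $b$ is the global maximizer of $F$, and it is an admissible next iterate, with weight $a-b=\lambda(|b-a|)$.

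All of Assumptions 1 therefore hold, yet both $1$ and $-1$ maximize $\ell$. Theorem 1 still applies, and the iterates converge superlinearly to $1$.

## 6 Conclusion

Superlinear convergence of the Kullback proximal algorithm comes down to one comparison. After a step, the likelihood gap is at most $\lambda_k$ times the Kullback distance from the previous iterate to the maximizer. Near the maximizer, the gap is at least quadratic in the new error, while the Kullback distance is at most quadratic in the old one. As in [2, Theorem 1], the argument concerns exact global maximization in (1). The Newton-type approximations of [2] are a separate algorithm and are not treated here.
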